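# The Price of Imprecise Switch Corrections: Algorithms and Cryptographic Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TaskPredictor2 (Shen et al., IUI 2009) learns to detect undeclared activity switches from the user's responses to its alerts. The user can remove an alert, confirm it, or drag it to the true switch time. The system's mistake bound presumes exact corrections, and this paper asks what can be guaranteed without them. We consider $T$ rounds of linearly separable switch/no-switch data with margin $1/\sqrt B$. We charge one unit per false alarm and per round of delay, and we let the user make an exact drag with probability $p$. With unlimited computation, the optimal worst-case cost is $\sqrt{BT}$ up to a logarithmic factor, even when $p=0$. For polynomial-time learners we assume that Learning with Errors is hard and that $B\ge T^\epsilon$ for a fixed $\epsilon>0$. Up to a factor $O(T^\epsilon)$, the optimal cost is then $\min\{\sqrt{BT/p},\,B^{1/3}T^{2/3}\}$ if the user's behavior is fixed in advance, and $\min\{\sqrt{BT/p},\,T\}$ if the user reacts to alerts. These lower bounds hold even when every confirmation locates the switches to within $T^\epsilon$ rounds.

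**ACM Classification Keywords**
I.2.6 Artificial Intelligence: Learning; H.5.2 Information Interfaces and Presentation: User Interfaces—*Theory and methods*

**Author Keywords**
Switch detection, online learning, partial feedback, hardness of learning

**General Terms**
Algorithms, Theory.

## INTRODUCTION

TaskPredictor2 [12] watches a desktop user and places a marker on a timeline when it believes that the user has changed activities without saying so. Three responses to such an alert concern us:

- **Remove**: there was no switch.
- **Confirm**: there was a switch, and the marker is left where it is.
- **Drag**: there was a switch, and the marker is moved to the time at which it occurred.

Shen et al. train a linear score with a regularized Passive-Aggressive algorithm. They prove a mistake bound that, on separable data, does not grow with time. The analysis presumes that each error is revealed along with its correct label. Their simulation likewise returns the true switch time with every prediction, although it scores a prediction as correct when it is within five minutes. A deployed detector knows less. It hears nothing about a missed switch until it interrupts the user, and the user may then accept a time that is only roughly right.

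Shen et al. also ask how much accuracy is given up for efficiency, and they leave a question about the interface open. A user who removes a marker could have dragged it instead, so a Remove implies that a whole interval contains no switch. Their system does not use this counterfactual inference, and its value is unknown.

The closest model in learning theory is *apple tasting*, in which a label is revealed only when the learner predicts a positive. Helmbold, Littlestone and Long [6] convert a mistake-bounded learner into an apple taster with $O(\sqrt T)$ expected mistakes. Raman et al. [9] give minimax rates, and Chase and Mehalel [3] give deterministic algorithms. The conversion of [6] preserves efficiency, so for randomized learners of large-margin halfspaces that model shows no computational gap. It has no notion of delay, and every answer concerns a single instance.

An answer about an interval is a bag label, as in *multiple-instance learning* [5]. Bag labels are statistically cheap [11] but can be computationally hard to use [1]. For linear classifiers, this follows from the hardness of learning intersections of halfspaces, due to Klivans and Sherstov [7] and strengthened by Daniely and Vardi [4] and Tiegel [13]. In these results the adversary fixes the bags. A switch detector cuts its own bags by choosing when to alert, and it can cut a bag of size one. Those results therefore give no lower bound for it.

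We address three questions:

- Cost: How small can false alarms plus delay be made?
- Precision: Is an approximate switch time almost as useful as an exact one?
- Counterfactual inference: How much can be gained from the interval that a Remove certifies?

Table 1 summarizes the answers. Our main construction is a stream in which the answer to an alert is computationally hidden *wherever the learner chooses to alert*. On this stream, a polynomial-time learner that receives no exact drags pays nearly as much as one that never alerts, although cost about $\sqrt{BT}$ is achievable with unlimited time.

**Table 1. Optimal worst-case expected cost for separable data, up to a factor $O(T^\epsilon)$, when $T^\epsilon\le B\le T$. The lower bounds in the second row assume Learning with Errors.**

| Learner | Oblivious user | Reactive user |
|---|---|---|
| Unlimited time | $\sqrt{BT}$ | $\sqrt{BT}$ |
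| Polynomial time | $\min\{\sqrt{BT/p},\ B^{1/3}T^{2/3}\}$ | $\min\{\sqrt{BT/p},\ T\}$ |

## INTERACTION MODEL

The learner knows integers $1\le B\le T$ and a probability $p$. The model has the following parts.

- The **user** produces, in round $t=1,\dots,T$, an instance $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a hidden label $y_t=\pm1$. The label $+1$ denotes an undeclared switch. In every run, some $\mathbf u$ with $\|\mathbf u\|^2\le B$ satisfies $y_t\,\mathbf u\cdot x_t\ge1$ for all $t$.
- The **learner** sees $x_t$ and decides whether to alert. A switch is *pending* until the first alert in its own round or later. An alert clears all pending switches.
- The **response** to an alert is Remove if no switch is pending. Otherwise a fresh coin is tossed. With probability $p$ the response is a Drag, which reveals the round of the earliest pending switch. With probability $1-p$ it is a Confirm.
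- The **cost** is $C=F+D$. Here $F$ counts the false alarms, which are the removed alerts. $D$ counts the *stale* rounds, which are those that end with a switch pending. Always $C\le T$.

An *oblivious* user fixes the whole sequence in advance. A *reactive* user may let $(x_t,y_t)$ depend on earlier alerts. The latter case is natural for TaskPredictor2, whose features depend on associations that are rewritten when the user answers an alert.

A user gives *hints of tolerance $w$* if each Confirm also supplies, for every pending switch, an interval of at most $w$ rounds that contains it. Our algorithms use no hints, while our lower bounds allow them.

A learner is *efficient* if its running time is bounded by a fixed polynomial in $T$ and the length of its input. It may be randomized and need not use a linear hypothesis. When $p=0$ we read $1/p$ as $\infty$.

With two activities, the difference between the switch and no-switch scores of [12] is linear in the weights. Our problem is this special case of theirs, with arbitrary features.

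## THREE ONLINE LEARNING ALGORITHMS

In this section, to *update* on round $s$ means to replace the weight vector $\Lambda$, initially zero, by $\Lambda+y_sx_s$.

### Learning from Remove Alone

The first algorithm adapts the deterministic apple taster of [3] to delay. It uses the expert construction of Ben-David, Pál and Shalev-Shwartz [2].

For each set $E$ of at most $B$ rounds there is an expert with its own $\Lambda$. It predicts $+1$ exactly when $\Lambda\cdot x_t>0$, except that on rounds in $E$ it predicts the opposite label and updates as if that label were true. Let $N$ be the number of experts and let $\eta=\sqrt{(\ln N)/T}$. Each expert starts with weight 1.

An expert is *waiting* if it has predicted $+1$ since the last alert, counting the current round. If the waiting experts hold at least an $\eta$ fraction of the total weight, the algorithm alerts, and on a Remove it deletes them. If they hold less, it multiplies their weights by $1+\eta$.

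### Learning from Drags

Let $m=\lceil\sqrt{pT/B}\,\rceil$. The second algorithm alerts when $\Lambda\cdot x_t>0$, when $m$ divides $t$, and when $t=T$. If the response is Remove and $\Lambda\cdot x_t>0$, it updates on $t$. If the response is a Drag to a round $s<t$, it updates on $s$.

### Learning from Double Alerts

Two consecutive alerts reveal the label of the second round exactly. The third algorithm uses this to carry out the random sampling of [6]. It splits time into intervals of $m=\lceil(T/B)^{1/3}\rceil$ rounds, the last possibly shorter, and picks a uniformly random round $r$ in each.

It alerts when $\Lambda\cdot x_t>0$ and at the end of each interval. It also makes *probe* alerts at $r$ and, if that round lies in the interval, at $r-1$. If the response is Remove and $\Lambda\cdot x_t>0$, it updates on $t$. If the alert at $r$ is not removed and $\Lambda\cdot x_r\le0$, it updates on $r$.

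**THEOREM 1.**

*(a) For every user and every $p$, the first algorithm has $C\le4\sqrt{BT\ln(eT/B)}$.*

*(b) For every user and every $p>0$, the second has $\mathbb E\,C\le3\sqrt{BT/p}+1$.*

*(c) For every oblivious user and every $p$, the third has $\mathbb E\,C\le11B^{1/3}T^{2/3}$.*

All proofs are in the Appendix. The last two algorithms take $O(d)$ arithmetic operations per round. The first may need exponential time.

## LOWER BOUNDS

### The Cost of Learning Blind

Our hard users divide time into *phases*, and phases into *blocks* of $b$ rounds. Each block carries hidden bits $\mu_1\le\dots\le\mu_b$. It is *marked* if $\mu_b=1$. A marked block has one switch, at the first position $j$ with $\mu_j=1$, and an unmarked block has none. The hint for a switch is the block containing it.

The oblivious user plays the blocks as drawn. The reactive user differs in one respect: after an alert, the rest of the current block is replaced by blank rounds that contain no switch.

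Given a budget of $\ell\ge2^{22}$ blocks per phase, define

$$
\omega=\begin{cases}\min\{\sqrt{\ell/p},\ \ell^{2/3}\}&\text{for the oblivious user,}\\ \min\{\sqrt{\ell/p},\ \ell\}&\text{for the reactive user,}\end{cases}
\qquad W=\Big\lfloor\frac{\omega}{64}\Big\rfloor,\qquad k=\Big\lfloor\frac{\ell}{2W}\Big\rfloor. \tag{1}
$$

A phase consists of $W$ *windows* of $2k$ blocks each. Every block is marked with probability $1/k^2$. Rounds left over after the last phase are blank.

To analyze one phase, we run the game from round 1 and stop at the end of that phase or at its first *leak*. A leak is an alert in the phase of either of two types:

1. It is answered by a Drag while a switch of this phase is pending.
2. It falls in a marked block, and the user is the oblivious one.

A window is *quiet* if the stopped run passes through all of it without an alert. Let $F'$ count the false alarms of the phase before the leak, and put

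$$
Y=F'+k\cdot\#\{\text{quiet windows with a marked block in their first half}\}. \tag{2}
$$

The second half of each such window is stale. Hence $Y$ is at most the cost incurred in the phase.

**LEMMA 1.** *Suppose that the bit strings of the blocks in a phase are independent of one another, of the earlier phases, and of the instances drawn. Then every learner has $\mathbb E\,Y\ge\omega/1024$.*

Blocks of length one already give an unconditional bound. It is the analogue for delay of the apple-tasting lower bound of [6].

**THEOREM 2.** *Let $2^{22}\le B\le T$. For every $p$ and every learner, some oblivious user forces $\mathbb E\,C\ge2^{-22}\sqrt{BT}$.*

So a guarantee independent of $T$, like that of [12], is impossible once missed switches have to be discovered through alerts. To go beyond $\sqrt{BT}$, we need instances that determine the labels but appear independent of them.

### Instances That Hide a Bit

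We use Regev's Learning with Errors (LWE) problem [10]. An LWE sample with key $s\in\mathbb Z_q^n$ is a pair $(a,\ a\cdot s+e\bmod q)$, where $a\in\mathbb Z_q^n$ is uniform and $e$ is drawn from a noise distribution $\chi$.

**ASSUMPTION (LWE).** *There are integers $q=q(n)\in[12,2n^2]$ and efficiently samplable distributions $\chi=\chi_n$ on the integers in $[-q/8,q/8]$ with the following property. For a uniformly random key, polynomial-size circuits distinguish polynomially many LWE samples from uniform pairs with only negligible advantage.*

Regev's parameters have this form once a negligible tail of the noise is discarded, and he bases their hardness on the worst-case quantum hardness of lattice problems. The *subexponential* form of the assumption states that, for some $\kappa\in(0,1)$ and all large $n$, circuits of size $2^{n^\kappa}$ have advantage at most $2^{-n^\kappa}$.

The next lemma adapts the observation of Klivans and Sherstov [7] that Regev decryption is expressed by polynomially many quadratic thresholds. We select one of these thresholds at random. Put $\rho=1/(nq)$.

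**LEMMA 2.** *There is an efficient randomized map $\mathrm{Enc}$, which does not use the key, that takes a bit $\mu$ and a pair in $\mathbb Z_q^n\times\mathbb Z_q$ to the unit ball of $\mathbb R^{(n+1)^2+1}$. It has these properties.*

*(i) On a uniform pair, its output has a distribution $P_*$ that does not depend on $\mu$.*

*(ii) Let $P^s_\mu$ be its output distribution on an LWE sample with key $s$. There is an efficiently computable $\mathbf u_s$ with $\|\mathbf u_s\|^2\le2^{27}n^{22}$ such that $|\mathbf u_s\cdot z|\ge1$ on the supports of $P_0^s$ and $P_1^s$.*

*(iii) Call $z$ positive if $\mathbf u_s\cdot z\ge1$. A draw from $P_0^s$ is never positive, and a draw from $P_1^s$ is positive with probability exactly $\rho$.*

### Blocks That Hide Every Prefix

Hiding whether a block contains a switch is not enough. By alerting partway through the block, the learner finds out whether the switch lies in a prefix of its choosing, and this may expose the key. We therefore make each instance an encryption of *the answer that an alert at that instance would receive*.

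Given $n$ with $n^{27}\le B$, set

$$
b=n^2q,\qquad K=\lfloor B/n^{27}\rfloor,\qquad \ell=\lfloor T/(Kb)\rfloor. \tag{3}
$$

For large $n$ we have $\ell\ge2^{22}$. There are $K$ phases. Each phase has independent uniform keys $s_1,\dots,s_b$, one for each position in a block, and each of the $Kb$ keys has its own group of coordinates. One further coordinate vector $e_0$ serves as the blank instance. The comparator $\mathbf u$ equals $\mathbf u_s$ on the group of key $s$ and $-1$ on $e_0$. Labels are the signs of $\mathbf u\cdot x_t$.

Each block $(z_1,\dots,z_b)$ is generated *backward*. First draw $\mu_b=1$ with probability $1/k^2$. Then, for $i=b,\dots,1$,

$$
z_i\sim P^{s_i}_{\mu_i},\qquad
\mu_{i-1}=\begin{cases}0&\text{if }z_i\text{ is positive,}\\ \mu_i&\text{otherwise.}\end{cases} \tag{4}
$$

The event $\mu_0=1$ has probability at most $(1-\rho)^b\le e^{-n}$. Outside this event the block has at most one positive instance, and $\mu_j=1$ exactly when one of $z_1,\dots,z_j$ is positive. The block then has the form required above.

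The sign of $z_i$ affects only the bits at earlier positions. Their encryptions use other keys, so they can be replaced by noise one position at a time. The learner could still read one of those bits by alerting early, but the reactive user then never shows $z_i$.

**LEMMA 3.** *Assume LWE, fix $\epsilon>0$, and let $n=\lfloor T^{\epsilon/27}\rfloor$. For every efficient learner, all large $T$, all $B\in[n^{27},T]$ and all $p$, each of the two users forces expected cost at least $\omega/1024-1$ in each phase. Under subexponential LWE, the same holds with $n=\lceil(\ln T)^{2/\kappa}\rceil$.*

Summing over the phases gives the main result.

**THEOREM 3.** *Assume LWE and fix $\epsilon>0$. For every efficient learner, all large $T$, all $B\in[T^\epsilon,T]$ and all $p\in[0,1]$, there is an oblivious user with*

$$
\mathbb E\,C\ \ge\ T^{-\epsilon}\min\{\sqrt{BT/p},\ B^{1/3}T^{2/3}\},
$$

*and there is a reactive user with*

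$$
\mathbb E\,C\ \ge\ T^{-\epsilon}\min\{\sqrt{BT/p},\ T\}.
$$

*Both users give hints of tolerance $T^\epsilon$, work in dimension $d\le B$, and use rational entries of $O(\log T)$ bits. Under subexponential LWE, $T^\epsilon$ can be replaced throughout by $(\ln T)^{55/\kappa}$.*

Theorem 1 and the trivial bound $C\le T$ match both expressions. Some lower limit on $B$ is unavoidable, because the first algorithm runs in polynomial time when $B$ is constant.

### Pragmatic Issues in Collecting Feedback

The first algorithm learns from the counterfactual inference and from nothing else, and it is nearly optimal. So that inference carries enough information to replace every drag. The two efficient algorithms treat a Remove only as a negative label for the current round, and Theorem 3 applies to learners that use it in any way. Under the hypotheses of that theorem, the inference cannot improve the worst-case cost of efficient learning by more than a factor $O(T^\epsilon)$. The same is true of hints of tolerance $T^\epsilon$.

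Exact drags do help. They begin to lower the efficient rate at $p\approx(B/T)^{1/3}$ for oblivious users and at $p\approx B/T$ for reactive users. An interface therefore has reason to distinguish "this is exactly right" from "this is close enough." In the log reported in [12], 40 of the 60 confirmed alerts were accepted without a change of time, and such a response could mean either.

These are worst-case statements, and we do not claim that desktop features resemble ciphertexts. The algorithms assume separable data and a binary decision. The model also omits switches that the user declares. If these were a random sample of all switches, they would supply exact positive examples without any alert.

## CONCLUSION

We have determined, up to a factor $O(T^\epsilon)$, the worst-case cost of learning a large-margin switch detector from its own alerts, for every rate of exact corrections and for $B\ge T^\epsilon$. With unlimited computation, exact corrections are unnecessary. Under LWE, their absence raises the polynomial-time cost from about $\sqrt{BT}$ to about $B^{1/3}T^{2/3}$ for oblivious users, and to nearly $T$ for reactive users. We do not know the optimal polynomial-time cost when hints have a constant tolerance greater than one.

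## APPENDIX

### Proof of Theorem 1

PROOF. We use Novikoff's argument [8]. Suppose that every update is on a round $s$ with $y_s\Lambda\cdot x_s\le0$. After $j$ updates, $\mathbf u\cdot\Lambda\ge j$ and $\|\Lambda\|^2\le j$. Hence $j\le\sqrt{Bj}$, and there are at most $B$ updates.

*(a)* Let $E$ be the set of rounds on which the fully supervised Perceptron errs on the realized sequence. Then $|E|\le B$, and expert $E$ predicts every label correctly. It is waiting exactly when a switch is pending. So it is never deleted, and its final weight is $(1+\eta)^D$.

We have $N\le2^T$, so $\eta<1$. A round without an alert multiplies the total weight by at most $1+\eta^2$. A false alarm multiplies it by at most $1-\eta$. Other rounds leave it unchanged. Thus

$$
(1+\eta)^D\le N(1+\eta^2)^T(1-\eta)^F .
$$

Taking logarithms and using $\ln(1+\eta)\ge\eta/2$ gives $\eta(D/2+F)\le2\ln N$. Hence $C\le4\sqrt{T\ln N}$, and $N\le(eT/B)^B$ gives the claim.

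*(b)* If $pT<B$, then $C\le T\le\sqrt{BT/p}$. So assume $pT\ge B$, which gives $m\le2\sqrt{pT/B}$.

Call an alert at $t$ *late* if the earliest pending switch is at some $s<t$. There was no alert in rounds $s,\dots,t-1$. Therefore $\Lambda\cdot x_s\le0$, and $\Lambda$ has not changed since round $s$. Updates after a Remove are also on misclassified rounds, so there are at most $B$ updates in all.

Each late alert causes an update with conditional probability $p$. The expected number of late alerts is therefore at most $B/p$. Every stale round is followed by a late alert, and each late alert accounts for at most $m-1$ stale rounds. Each false alarm is scheduled or causes an update. Thus

$$
\mathbb E\,C\le\frac Tm+1+B+\frac{(m-1)B}{p}\le\frac Tm+1+\frac{mB}{p}\le3\sqrt{BT/p}+1 .
$$

*(c)* No earlier switch is pending at round $r$, so the alert at $r$ reveals $y_r$. All updates are thus on misclassified rounds, and there are at most $B$ of them.

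Condition on the history before an interval. Define a reference run of the interval in which the probes are omitted. Because the user is oblivious, this run is determined before $r$ is drawn. Call the interval *bad* if the reference run meets a switch $s$ with $\Lambda\cdot x_s\le0$, and take the first such $s$.

Before round $s$, or throughout an interval that is not bad, every switch is alerted in its own round. The probes then change no update, so the actual and reference runs have the same $\Lambda$. An interval that is not bad therefore has no stale round. In a bad interval, $r=s$ with probability at least $1/m$, and this causes an update.

It follows that the expected number of bad intervals is at most $mB$, so $\mathbb E\,D\le m^2B$. Also $F\le3\lceil T/m\rceil+B$. Since $(T/B)^{1/3}\le m\le2(T/B)^{1/3}$, the sum is at most $7B^{1/3}T^{2/3}+B+3\le11B^{1/3}T^{2/3}$. □

### Proof of Lemma 1

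PROOF. We first check the parameters in (1). Since $2^{11}\le\sqrt\ell\le\omega\le\ell$, we have

$$
W\ge32,\qquad W\ge\omega/128,\qquad k\ge32,\qquad k\ge16\ell/\omega .
$$

From $p\omega^2\le\ell$ we get $k\ge16pW$. For the oblivious user, $\omega^3\le\ell^2$ gives $k^2\ge2W$. It suffices to show that $\mathbb E\,Y\ge W/8$. This is immediate if $\mathbb E\,F'\ge W/8$, so assume otherwise.

Let $S$ be the number of marked blocks in the phase, so that $\mathbb E\,S=2W/k\le W/16$. Let $M$ be the number of alerts of the phase in the stopped run, including the leak. Apart from the first alert and the leak, each of these is a false alarm or clears a switch of this phase. Hence $M\le F'+S+2$, and

$$
\mathbb E\,M\le W/8+W/16+W/16=W/4 .
$$

Until the first alert inside a given block or window, neither the learner's view nor the stopping rule depends on the bits of that block or window. This has two consequences. The event that the stopped run alerts in a given block is independent of that block's mark. The event that a given window is quiet is independent of that window's marks.

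At most $S$ alerts find a switch of this phase pending, and each tosses a fresh coin. So a leak of type 1 has probability at most $p\,\mathbb E\,S=2pW/k\le1/8$. By the first consequence, a leak of type 2 has probability at most $\mathbb E\,M/k^2\le1/8$.

When there is no leak, at least $W-M$ windows are quiet. The expected number of quiet windows is therefore at least $3W/4-W/4=W/2$. The first half of a window contains a mark with probability

$$
1-(1-k^{-2})^k\ge1-e^{-1/k}\ge\frac1{2k}.
$$

By the second consequence and (2), $\mathbb E\,Y\ge k\cdot\frac1{2k}\cdot\frac W2=W/4$. □

### Proof of Theorem 2

PROOF. Take $b=1$, $K=\lfloor B/2^{22}\rfloor$ phases, and $\ell=\lfloor T/K\rfloor\ge2^{22}$. Use (1) with $p=1$, so that $\omega=\sqrt\ell$. Mark rounds independently with probability $1/k^2$, but let only the first marked round of each phase be a switch.

In every round present $x_t=(e_0+e_t)/\sqrt2$, where $e_0,\dots,e_T$ are orthonormal. The vector

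$$
\mathbf u=\sqrt2\,\Big(-e_0+2\sum_{t:\,y_t=1}e_t\Big)
$$

satisfies $\mathbf u\cdot x_t=y_t$ and $\|\mathbf u\|^2\le2+8K\le B$.

Whatever the true value of $p$, stop the run of a phase at the first alert at or after its first mark. This is the leak rule for $p=1$. Up to that alert, the responses and stale rounds are the same as if every mark were a switch. Lemma 1 applies, and

$$
\mathbb E\,C\ge\frac{K\sqrt\ell}{1024}\ge\frac{\sqrt{KT/2}}{1024}\ge2^{-22}\sqrt{BT}.
$$

Some fixed choice of the marks attains this average. □

### Proof of Lemma 2

PROOF. Represent residues by $0,\dots,q-1$. Given $\mu$ and $(a,\beta)$, draw $j$ uniformly from the $nq$ integers $-1,\dots,nq-2$. Put

$$
c=\big((\beta+(1-\mu)\lfloor q/2\rfloor)\bmod q\big)+jq,\qquad v=(a,c),\qquad Q=2nq^2 .
$$

The output is $z=\frac12(1,\ vv^\top/Q^2)$, with the matrix read as a vector. Since $\|v\|\le Q$, we have $\|z\|\le1$. A shift of a uniform residue is uniform, which proves (i).

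Let $\theta=(-s,1)$ and $\mathbf u_s=(4,\ -128\,Q^2q^{-2}\,\theta\theta^\top)$. Write $\Delta=c-a\cdot s$, computed over the integers. Then

$$
\mathbf u_s\cdot z=2-64\Delta^2/q^2 .
$$

This is at least $1$ if $|\Delta|\le q/8$, and at most $-1$ if $|\Delta|\ge q/3$. Since $\|\theta\|^2\le nq^2$, we have $\|\mathbf u_s\|^2\le16+2^{18}n^6q^8\le2^{27}n^{22}$.

Now let $(a,\beta)$ be an LWE sample with noise $e$. If $\mu=0$, then $\Delta\equiv e+\lfloor q/2\rfloor\pmod q$. So $|\Delta|\ge\lfloor q/2\rfloor-q/8\ge q/3$, because $q\ge12$.

If $\mu=1$, then $\Delta\equiv e\pmod q$. So either $\Delta=e$ or $|\Delta|\ge7q/8$. The integer $a\cdot s+e$ lies in $[-q/8,\ n(q-1)^2+q/8]$, which is contained in the range $[-q,\ nq^2-q-1]$ of $c$. Exactly one value of $j$ therefore gives $\Delta=e$. This proves (ii) and (iii). □

### Proof of Lemma 3

PROOF. Fix a phase. We define hybrid experiments $H_0,\dots,H_b$, each of which produces a value $Y\in[0,T]$. In all of them, the earlier phases are played exactly as in the real game. In the fixed phase, responses and leaks are computed from the bits $\mu_j$ and not from the signs of the instances.

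In $H_i$, each block starts from the same draw of $\mu_b$, and positions $j>i$ are generated by (4). Positions $j\le i$ are generated by

$$
z_j\sim P_*,\qquad \mu_{j-1}=\mu_j\xi_j, \tag{5}
$$

where each $\xi_j$ is an independent bit that equals 1 with probability $1-\rho$.

Experiment $H_0$ agrees with the stopped real game unless some block has $\mu_0=1$. So the expected real cost in the phase is at least $\mathbb E_{H_0}Y-T^2e^{-n}$. In $H_b$ the hypothesis of Lemma 1 holds, so $\mathbb E_{H_b}Y\ge\omega/1024$.

We need to know which bits of a block the stopped run and $Y$ use.

- For the oblivious user, they use only $\mu_b$. An alert inside a marked block stops the run, an unmarked block has no switch, and hints name only blocks.
- For the reactive user, they use $\mu_b$ and, if the first alert in the block is at position $j$, also $\mu_j$. The instances after position $j$ are then never shown.

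Neither user has to report an exact time in this phase, since such a Drag stops the run.

For $1\le i\le b$, let $H_i'$ be $H_i$ with one change: $z_i$ is drawn from $P^{s_i}_{\mu_i}$. The bit $\mu_{i-1}$ is still $\mu_i\xi_i$.

*Step 1: $Y$ has the same distribution in $H_{i-1}$ and $H_i'$.* The two experiments differ only in the joint distribution of the pair $(z_i,\mu_{i-1})$ in each block. We compare them one block at a time. Condition on

- the keys, the learner's coins, the response coins, and the run before the block;
- $\mu_i,\dots,\mu_b$ and $z_{i+1},\dots,z_b$;
- $z_1,\dots,z_{i-1}$ and $\xi_1,\dots,\xi_{i-1}$.

In both experiments, $z_i$ has conditional distribution $P^{s_i}_{\mu_i}$. By Lemma 2(iii), in both experiments $\mu_{i-1}$ equals 1 with conditional probability $(1-\rho)\mu_i$. So the two marginals of the pair agree.

The conditioning determines whether the learner alerts in the block before position $i$. If it does and the user is reactive, then $z_i$ is never shown, and the run depends on the pair only through $\mu_{i-1}$. In every other case no bit $\mu_j$ with $j<i$ is used, and the run depends on the pair only through $z_i$. Thus the run through this block has the same conditional distribution in both experiments. Induction over the blocks proves the claim.

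*Step 2: $H_i'$ and $H_i$ are indistinguishable.* A distinguisher receives $T$ pairs, which are either LWE samples with a uniform key $s_i$ or uniform pairs. It chooses all other keys itself and simulates the experiment. In each block of the fixed phase it obtains $z_i$ by applying $\mathrm{Enc}$ to $\mu_i$ and a fresh pair. It never needs $s_i$, because $\mu_{i-1}$ comes from $\xi_i$ and the responses come from the bits. Finally, it accepts with probability $Y/T$.

By Lemma 2, LWE samples produce $H_i'$ and uniform pairs produce $H_i$. The distinguisher has size polynomial in $T$, and its random choices can be implemented with exponentially small error.

For $n=\lfloor T^{\epsilon/27}\rfloor$, the size is polynomial in $n$. For each $n$, hardwire the values of $T$, $B$, $p$, the user, the phase and $i$ that maximize the advantage. The assumption then bounds all these advantages by a single function $\nu=T^{-\omega(1)}$, where $\omega(1)$ denotes a quantity tending to infinity. In the subexponential case $n^\kappa\ge(\ln T)^2$, which gives the same conclusion. Hence $|\mathbb E_{H_i'}Y-\mathbb E_{H_i}Y|\le T\nu$.

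Combining the two steps for $i=1,\dots,b$, the expected real cost in the phase is at least

$$
\omega/1024-bT\nu-T^2e^{-n}.
$$

For large $T$ this is at least $\omega/1024-1$. □

### Proof of Theorem 3

PROOF. Choose $n$ as in Lemma 3. Then $n^{27}\le T^\epsilon$, or $n^{27}\le(\ln T)^{55/\kappa}$ for large $T$ in the subexponential case. In either case $n^{27}\le B$, so $K\ge1$.

The users are admissible. The $K$ phases fit into $T$ rounds by (1) and (3). The hints have tolerance $b\le2n^4\le n^{27}$. Every instance that can occur has $|\mathbf u\cdot x_t|\ge1$, and for large $n$,

$$
\|\mathbf u\|^2\le1+2^{27}Kb\,n^{22}\le Kn^{27}\le B,\qquad d=1+Kb\big((n+1)^2+1\big)\le B .
$$

The entries are ratios of integers bounded by a polynomial in $n$.

Since $\omega\ge2048$, Lemma 3 gives $\mathbb E\,C\ge K\omega/2048$. By (3), we have $K\ge B/(2n^{27})$ and $K\ell\ge T/(4n^4)$. Therefore, for large $n$,

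$$
K\ell\ge n^{-16}\,T,
$$

$$
K\sqrt{\ell/p}=\sqrt{K\cdot K\ell/p}\ \ge n^{-16}\sqrt{BT/p},
$$

$$
K\ell^{2/3}=K^{1/3}(K\ell)^{2/3}\ge n^{-16}B^{1/3}T^{2/3}.
$$

Substituting the definition (1) of $\omega$ and using $n^{-16}/2048\ge n^{-27}$ gives both bounds on average over the keys and blocks. For each of the two users, some fixed choice of keys and blocks attains that average. □

## REFERENCES

1. P. Auer, P. M. Long, and A. Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. *Journal of Computer and System Sciences*, 57(3):376–388, 1998.
2. S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. of COLT*, 2009.
3. Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
4. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. of COLT*, 2021.
5. T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89:31–71, 1997.
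6. D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.
7. A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1):2–12, 2009.
8. A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.
9. V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *Proc. of COLT*, 2024. arXiv:2310.19064.
10. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.
11. S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012.
12. J. Shen, J. Irvine, X. Bao, M. Goodman, S. Kolibaba, A. Tran, F. Carl, B. Kirschner, S. Stumpf, and T. G. Dietterich. Detecting and correcting user activity switches: Algorithms and interfaces. In *Proc. of IUI-09*, 2009.
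13. S. Tiegel. Improved hardness results for learning intersections of halfspaces. In *Proc. of COLT*, 2024. arXiv:2402.15995.
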